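# On voting in multichannel signal detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ channels carries an unknown function in white Gaussian noise of level $\varepsilon$. The functions may differ between channels, and they belong to arbitrary given sets. Two questions are studied:

(1) Does the minimax error of one channel determine whether the whole system can distinguish the hypotheses?

(2) How much is lost if each channel reports only its own decision, and the decisions are counted?

For any two sets of signals, we prove that the advantage of the minimax test over guessing at level $\varepsilon$ is at least the Hellinger distance between the convex hulls of the hypotheses at level $2\varepsilon$. No factor below $\sqrt2$ can replace the factor $2$. Hence, when all channels follow the same one of two composite hypotheses, a weighted majority vote at level $\varepsilon$ has vanishing errors whenever some test does at level $2\varepsilon$.

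For testing pure noise against signals in $k$ channels, counting decisions is optimal up to a factor $\sqrt8$ in the noise level, for every signal set and every $k$. If $k=n^{\delta+o(1)}$ with $\delta\le1/4$, rejecting on a single alarm is optimal up to any fixed factor greater than one.

*Key words:* multichannel signal detection, minimax hypothesis testing, decentralized detection, Hellinger distance, reverse hypercontractivity.

## 1 Statement of the problem

### 1.1 Model

This paper reduces detection in a system of many channels to detection in one channel, with no smoothness, convexity or boundedness assumptions on the signals. As in Ingster and Lepski [8], the observations are
$$dX_i(t)=f_i(t)\,dt+\varepsilon\,dW_i(t),\qquad t\in(0,1),\quad i=1,\dots,n,$$
with independent Wiener processes $W_i$ and $f_i\in L_2(0,1)$. In an orthonormal basis this becomes $X_i=f_i+\varepsilon Z_i\in\mathbb R^{\mathbb N}$. The letters $Z,U$ denote independent sequences of i.i.d. standard Gaussian variables.

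Write $P_f^\varepsilon$ for the law of one channel and $E_f$ for expectation when the noise level is clear. Each $P_f^\varepsilon$ is equivalent to $P_0^\varepsilon$ and has a density in $L_2(P_0^\varepsilon)$. A *prior* $\pi$ is a finitely supported probability measure, and $P_\pi^\varepsilon$ is the corresponding mixture. Tests take values in $[0,1]$ and may use auxiliary randomization. All signal sets are nonempty.

We treat two problems.

**Problem I.** Channel $i$ has two signal sets $F_{0,i},F_{1,i}$, and
$$H_0:\ f_i\in F_{0,i}\ \text{ for all } i,\qquad H_1:\ f_i\in F_{1,i}\ \text{ for all } i.$$

**Problem II.** Under $H_0$ all $f_i$ vanish. Under $H_1$, some unknown $k$ channels carry signals from a set $F$ and the others carry none. This is the problem of [8].

The *risk* of a test is the sum of its maximal error probabilities of the two types. The minimax risks in Problems I and II are denoted by $\gamma_n(\varepsilon)$ and $\gamma_{k,n}(\varepsilon)$. In asymptotic statements $n\to\infty$, and the sets, $k$ and $\varepsilon$ may all depend on $n$.

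For one channel with sets $F_0,F_1$, put
$$e(\varepsilon)=\min_\psi\max\Big\{\sup_{f\in F_0}E_f\psi,\ \sup_{f\in F_1}E_f(1-\psi)\Big\},\qquad \tau(\varepsilon)=1-2e(\varepsilon).\tag{1}$$
The minimum is attained because the tests form a weakly compact subset of $L_2(P_0^\varepsilon)$. We call $\tau\in[0,1)$ the *advantage* of the channel. Its *vote* $d\in\{0,1\}$ is the decision of a test attaining (1).

The Hellinger distance $h(\varepsilon)$ between the convex hulls is defined by
$$1-h^2(\varepsilon)=\sup_{\pi_0,\pi_1}\int\sqrt{dP^\varepsilon_{\pi_0}\,dP^\varepsilon_{\pi_1}},\tag{2}$$
where $\pi_j$ runs over the priors on $F_j$.

### 1.2 Known results

Suppose first that $F=\{f\}$ in Problem II, $b=\|f\|/\varepsilon$ and $k=n^{\delta+o(1)}$. For $\delta>1/2$, detection is possible if and only if $kb/\sqrt n\to\infty$. For $\delta<1/2$, the critical value of $b$ is $c(\delta)\sqrt{2\log n}$, where
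$$c(\delta)=\begin{cases}1-\sqrt\delta,&0\le\delta\le1/4,\\ \sqrt{1/2-\delta},&1/4<\delta<1/2.\end{cases}\tag{3}$$
The maximum test has the constant $1-\sqrt\delta$ throughout this range [4, 7, 8]. Li and Fithian [13] studied that test for scalar signals with random amplitudes.

For Sobolev classes, Ingster and Lepski [8] obtained the rates by summing $\chi^2$-statistics when $k$ is large and by taking their maximum when $k$ is small. Gayraud and Ingster [6] found sharp constants. Kotekal and Gao [10] found nonasymptotic rates for general ellipsoids.

For arbitrary sets, Problem I is governed by the distance (2); see Le Cam [11, Ch. 16]. With identical weak channels, the number of channels needed is of order $h^{-2}$. The advantage, on the other hand, is within a factor $2$ of the total variation distance between the hulls. The classical comparison is
$$h^2/2\le\tau\le\sqrt2\,h.\tag{4}$$
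It places the required number of channels anywhere between $\tau^{-1}$ and $\tau^{-2}$, while a majority vote needs about $\tau^{-2}$.

In general experiments this gap is real. Bernoulli laws with parameters $0$ and $\eta$ have $\tau\asymp h^2\asymp\eta$, and a fixed number of repetitions does not change these orders. Even the best one-bit message can lose a logarithmic factor for simple hypotheses [17]. In the different model where all Gaussian channels share the same unknown signal, one-bit messages can lose a polynomial factor [19].

The closest comparisons for Gaussian mixtures are the following.

- Jung and Gao [9] bound the Hellinger distance by total variation raised to a power $1-o(1)$, for compactly supported priors in fixed dimension. They show that the term $o(1)$ cannot be removed.
- Lee and Ma [12] compare the Hellinger, Kullback–Leibler and $\chi^2$ divergences, with constants that depend on the radius of the support.
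- For the simple null $F_0=\{0\}$, Zheng and Wang [22] use a Gaussian reverse Hölder inequality to bound the minimal $\chi^2$-divergence at level $2\varepsilon$ in terms of $h(\varepsilon)$. This determines detection thresholds at a fixed error up to constants.
- Nagda and Wein [16] use reverse hypercontractivity and a slightly smaller noise level to amplify certain tests of a simple null.

These results do not close the gap in (4) when $\tau$ is small, which is the typical situation in a system of many weak channels. We close it for arbitrary sets, with both hypotheses composite, at the cost of a fixed factor in the noise level.

## 2 Composite hypotheses in the channels

### 2.1 One channel

**Theorem 1.** *For all sets $F_0,F_1\subset L_2(0,1)$ and all $\varepsilon>0$,*
$$h(2\varepsilon)\ \le\ \tau(\varepsilon)\ \le\ \sqrt2\,h(\varepsilon).\tag{5}$$

The left inequality is the new one. Thus, for composite hypotheses in Gaussian noise, the total variation and Hellinger distances have the same order once the noise level may change by a factor $2$.

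The proof rests on Lemma 4.1 below. It turns any statistic at level $2\varepsilon$ into a statistic at level $\varepsilon$ that is bounded by one. For all signals at once, the new mean has the sign of the old mean. Its absolute value is, up to an arbitrarily small correction, at least the old ratio of the absolute mean to the $L_2$-norm.

### 2.2 Majority vote

In Problem I let $e_i,\tau_i,d_i$ be the error, advantage and vote of channel $i$ at level $\varepsilon$. Set
$$B_n(\varepsilon)=\prod_{i=1}^n\big(1-\tau_i^2(\varepsilon)\big).$$
We combine the votes by the rule of Chair and Varshney [3]:
$$\psi_n^{maj}=\mathbf 1\Big\{\sum_{i=1}^n(2d_i-1)\log\frac{1-e_i}{e_i}>0\Big\}.$$
For identical channels with $\tau>0$ this is the simple majority.

**Theorem 2.** *For all $n$, $\varepsilon$ and all sets $F_{0,i},F_{1,i}$:*

(1) $\gamma_n(2\varepsilon)\ge1-\sqrt{1-B_n^2(\varepsilon)}$.

(2) *The risk of $\psi_n^{maj}$ at level $\varepsilon$ is at most $B_n^{1/2}(\varepsilon)$. Hence it is at most $(2\gamma_n(2\varepsilon))^{1/4}$.*

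**Corollary 1.** *Let all channels have the same pair of sets.*

(1) *If $\sqrt n\,\tau(\varepsilon)\to0$, then $\gamma_n(2\varepsilon)\to1$. If $\sqrt n\,\tau(\varepsilon)=O(1)$, then $\liminf\gamma_n(2\varepsilon)>0$.*

(2) *If $\sqrt n\,\tau(\varepsilon)\to\infty$, then the risk of the majority vote at level $\varepsilon$ tends to zero.*

Thus the critical advantage is $n^{-1/2}$ for every pair of sets, up to a factor $2$ in the noise.

**Remark 2.1.** For identical channels, suppose that up to $n\tau/4$ votes are altered arbitrarily. By Hoeffding's inequality, each error of the majority vote remains at most $\exp(-n\tau^2/8)$. So whenever $\gamma_n(2\varepsilon)\to0$, the vote at level $\varepsilon$ also withstands $O(\sqrt n)$ corrupted channels.

The change of noise level cannot be avoided.

**Proposition 1.** *Let $0<A<\sqrt2$. There are sets $F_0,F_1$, depending on $n$ and consisting of multiples of one function, such that for identical channels $\gamma_n(A)\to0$ while $\sqrt n\,\tau(1)\to0$. In particular, no inequality $h(A\varepsilon)\le C\tau(\varepsilon)$ holds with a universal $C$.*

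The best factor in (5) therefore lies in $[\sqrt2,2]$. We do not determine it.

### 2.3 Construction of the votes

The test in Theorem 1 comes from a minimax theorem. In invariant problems it can instead be computed from any test for the whole system.

Let $G$ be a compact group of orthogonal transformations of $\mathbb R^N$. Suppose that in each channel the sets are two orbits, $F_0=Gf^{(0)}$ and $F_1=Gf^{(1)}$. Detection of a constant submatrix of given size and height, or of a rank-one matrix or tensor of given norm, has this form.

**Theorem 3.** *In this setting, let $\Psi$ be a test for Problem I with risk at most $1-a$ at level $2\varepsilon$, where $a>0$. There is a randomized one-channel test at level $\varepsilon$ whose two maximal errors are at most*
$$\frac12\Big(1-\frac a{4\sqrt n}\Big).$$
*Given $f^{(0)},f^{(1)},\varepsilon$ and $a$, it uses a number of steps polynomial in $n/a$. A step is an evaluation of $\Psi$, an elementary scalar or vector operation, a uniform or Gaussian draw, or an application of a Haar-distributed element of $G$.*

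The usual argument of changing one channel at a time gives an advantage of order $a/n$. By Theorem 3, the square-root law also holds for polynomial-time tests in these problems, provided the group action can be sampled efficiently. For general product distributions, a computational analogue of the Hellinger criterion is given in [14].

## 3 Signals in $k$ channels

### 3.1 Arbitrary $k$

In Problem II, let $e,\tau,d_i$ correspond to $F_0=\{0\}$ and $F_1=F$. Put
$$u^2=u_{k,n}^2(\varepsilon)=\frac{k^2}n\cdot\frac{\tau^2(\varepsilon)}{1-\tau^2(\varepsilon)},\qquad 
\psi_n^{count}=\mathbf 1\Big\{\sum_{i=1}^n d_i>ne+\frac{k\tau}2\Big\}.$$

**Theorem 4.** *For every set $F$, all $1\le k\le n$ and all $\varepsilon>0$:*

(1) *With $K=\exp(400u^2)$,*
$$\gamma_{k,n}(\sqrt8\,\varepsilon)\ge\max\Big\{1-\tfrac12\sqrt{K-1},\ \frac1{1+K}\Big\}.$$

(2) *The risk of $\psi_n^{count}$ at level $\varepsilon$ is at most $2/u^2$.*

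Thus, if any test has vanishing risk at level $\sqrt8\,\varepsilon$, the counting rule has vanishing risk at level $\varepsilon$. The votes depend on neither $k$ nor $n$. The set $F$ may be a union of smoothness classes, so each channel may have its own unknown smoothness.

**Remark 3.1.** The factor $\sqrt8$ in part (1) is the best possible. Take a known signal with $b^2=s\log n$, and $k\sim n^\delta$ with $1/4<\delta<1/2$. Then $e=\Phi(-b/2)$ and $u^2=n^{2\delta-1+s/8+o(1)}$. If $A^2<8$, choose $s$ strictly between $A^2(1-2\delta)$ and $8(1-2\delta)$. Then $u\to0$, but $\gamma_{k,n}(A\varepsilon)\to0$ by (3).

### 3.2 Small $k$

For small $k$ it is better to let the channels vote at a small significance level. Put $\alpha_n=1/(n\log n)$ and $t_n=\Phi^{-1}(1-\alpha_n)$. Define $b_n(\varepsilon)\ge0$ by
$$\max_{\psi:\,E_0\psi\le\alpha_n}\ \inf_{f\in F}E_f\psi=\Phi\big(b_n(\varepsilon)-t_n\big).\tag{6}$$
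For a known signal, $b_n(\varepsilon)=\|f\|/\varepsilon$. Let $\psi_n^{or}$ apply a test attaining (6) in each channel, and reject if at least one channel rejects.

**Theorem 5.** *Let $F$ be arbitrary and $\log k/\log n\to\delta\in[0,1/2)$.*

(1) *If $\limsup b_n(\varepsilon)/\sqrt{2\log n}<c(\delta)$, then $\gamma_{k,n}(\varepsilon)\to1$.*

(2) *If $\liminf b_n(\varepsilon)/\sqrt{2\log n}>1-\sqrt\delta$, then the risk of $\psi_n^{or}$ at level $\varepsilon$ tends to zero.*

(3) *If $\gamma_{k,n}(\varepsilon)\to0$, then the risk of $\psi_n^{or}$ at level $\varepsilon/A$ tends to zero for every fixed $A>(1-\sqrt\delta)/c(\delta)$.*

For $\delta\le1/4$ the two constants coincide, and any $A>1$ is allowed. In that range every signal set has the sharp boundary of a known signal, expressed through $b_n$, and a single alarm attains it. For $1/4<\delta<1/2$, a known signal is the worst case for the loss of this rule.

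## 4 Proofs of Theorems 1–3

### 4.1 Self-normalization

We use two classical facts.

The first is the Kneser–Fan minimax theorem [18, Theorem 4.2]. For any family of concave upper semicontinuous functions $a_y$ on a compact convex set,
$$\max_w\inf_y a_y(w)=\inf_\mu\max_w\int a_y(w)\,\mu(dy),\tag{7}$$
where $\mu$ runs over finitely supported probability measures.

The second is Borell's reverse hypercontractive inequality [1]; see also [15]. Let $T_rg(z)=Eg(rz+\sqrt{1-r^2}\,U)$. If $g\ge0$, $0<p<1$, $q>0$ and $r^2(1+q)\le1-p$, then
$$E\,(T_rg(Z))^{-q}\le\big(Eg^p(Z)\big)^{-q/p}.\tag{8}$$
The inequality is dimension-free. It extends to $\mathbb R^{\mathbb N}$ by martingale approximation, and to $Eg^p=\infty$ by truncation.

The next lemma uses the standard splitting of a Gaussian observation into independent ones (see, for example, [2]). The idea of making a prescribed function a factor of the mean of a bounded statistic goes back to Wijsman's construction of similar tests [21]. Here the normalizing factor is chosen so that the bound holds in every dimension with constant one.

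**Lemma 4.1.** *Let $w$ be a real Borel function and $\eta>0$. Put*
$$\kappa(y)=\Big(\eta+Ew^2\big(y+\sqrt{8/3}\,\varepsilon U\big)\Big)^{-1/2},\qquad
\varphi(x)=E\Big[w\big(x+\sqrt3\,\varepsilon U\big)\,\kappa\big(x-\varepsilon U/\sqrt3\big)\Big],$$
*with $\infty^{-1/2}=0$. Then $|\varphi|\le1$. Whenever $E|w(f+2\varepsilon Z)|<\infty$,*
$$E\varphi(f+\varepsilon Z)=D(f)\,Ew(f+2\varepsilon Z),\tag{9}$$
*where*
$$D(f)=E\kappa\big(f+2\varepsilon Z/\sqrt3\big)\ \ge\ \big(\eta+Ew^2(f+2\varepsilon Z)\big)^{-1/2}.\tag{10}$$

**Proof.** Fix $x$ and let $g(z)=\eta+w^2(x+\sqrt3\,\varepsilon z)$. Since
$$-\varepsilon z/\sqrt3+\sqrt{8/3}\,\varepsilon U=\sqrt3\,\varepsilon\big(-z/3+\sqrt{8/9}\,U\big),$$
we have $\kappa(x-\varepsilon z/\sqrt3)=(T_{1/3}g(-z))^{-1/2}$. Inequality (8) with $r=1/3$, $p=2/3$, $q=2$ gives
$$E\,(T_{1/3}g(-U))^{-2}\le\big(Eg^{2/3}(U)\big)^{-3}.$$
If $Eg^{2/3}=\infty$, this forces $\kappa(x-\varepsilon U/\sqrt3)=0$ almost surely, so $\varphi(x)=0$. Otherwise, Hölder's inequality with exponents $4/3$ and $4$ yields
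$$|\varphi(x)|\le E\big[g^{1/2}(U)\,(T_{1/3}g(-U))^{-1/2}\big]
\le\big(Eg^{2/3}\big)^{3/4}\big(E(T_{1/3}g)^{-2}\big)^{1/4}\le1.$$

The Gaussian sequences $Z+\sqrt3\,U$ and $Z-U/\sqrt3$ are uncorrelated, hence independent. Their coordinates have variances $4$ and $4/3$. This proves (9).

Finally, $4/3+8/3=4$, so
$$E\kappa^{-2}(f+2\varepsilon Z/\sqrt3)=\eta+Ew^2(f+2\varepsilon Z).$$
Jensen's inequality gives (10). $\square$

### 4.2 Lower bounds

**Proof of Theorem 1.** Two probability measures with affinity $\rho$ have total variation distance at most $\sqrt{1-\rho^2}$. The advantage does not exceed the distance between $P^\varepsilon_{\pi_0}$ and $P^\varepsilon_{\pi_1}$, for any priors. Hence $\tau^2\le1-(1-h^2)^2\le2h^2$ at a common noise level.

For the left inequality, assume $h=h(2\varepsilon)>0$ and work at level $2\varepsilon$. The set
$$\mathcal W=\{w\in L_2(P_0^{2\varepsilon}):|w|\le1\}$$
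is convex and weakly compact. Consider the pairs $(f,s)$ with $f\in F_0$, $s=-1$ or $f\in F_1$, $s=1$, and set
$$a_{f,s}(w)=E_f(2sw-w^2).$$
These functions are concave and norm-continuous on $\mathcal W$, so they are weakly upper semicontinuous.

Let $\mu$ be a finitely supported law of $(f,s)$, and $\lambda=\mu(s=1)$. Let $p_1,p_0$ be the densities of the mixtures given $s=1$ and $s=-1$; if one of these events has mass zero, use any mixture from that hypothesis. Put $q_1=\lambda p_1$, $q_0=(1-\lambda)p_0$ and $w=(q_1-q_0)/(q_1+q_0)$. Then
$$\int a_{f,s}(w)\,d\mu=\int\frac{(q_1-q_0)^2}{q_1+q_0}
=1-\int\frac{4q_0q_1}{q_0+q_1}\ \ge\ 1-2\sqrt{\lambda(1-\lambda)}\int\sqrt{p_0p_1}\ \ge\ h^2.$$

By (7), a single $w\in\mathcal W$ satisfies $a_{f,s}(w)\ge h^2$ for all pairs. For $0<\eta<h^2$ it follows that
$$sE_fw\ \ge\ \frac{h^2+E_fw^2}2\ \ge\ \sqrt{(h^2-\eta)(\eta+E_fw^2)}.$$
Lemma 4.1 now gives a statistic with $|\varphi|\le1$ and $sE\varphi(f+\varepsilon Z)\ge\sqrt{h^2-\eta}$ for all pairs. The test $(1+\varphi)/2$ shows that $\tau(\varepsilon)\ge\sqrt{h^2-\eta}$. Let $\eta\to0$. $\square$

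**Proof of Theorem 2 (1).** In each channel choose priors that nearly attain (2) at level $2\varepsilon$, and draw the signals independently across channels. Affinities multiply. By Theorem 1, the affinity of the two resulting product mixtures can be made arbitrarily close to
$$\prod_i\big(1-h_i^2(2\varepsilon)\big)\ge B_n(\varepsilon).$$
The minimax risk is at least one minus the total variation distance between these mixtures. This gives the bound. $\square$

### 4.3 Upper bounds

**Proof of Theorem 2 (2).** The rule is nondecreasing in each vote. Its errors are therefore bounded by those under the product laws $Q_0$ and $Q_1$, where $d_i$ is Bernoulli with parameter $e_i$ and $1-e_i$ respectively. For these two laws it is the likelihood ratio test. Its risk is thus at most
$$\sum_{d\in\{0,1\}^n}\min\{Q_0(d),Q_1(d)\}\le\prod_i2\sqrt{e_i(1-e_i)}=B_n^{1/2}.$$
Part (1) gives $\gamma_n(2\varepsilon)\ge B_n^2/2$, which proves the last assertion. Corollary 1 follows by taking $B_n=(1-\tau^2)^n$. $\square$

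**Proof of Theorem 3.** Average $\Psi$ over permutations of the channels and over independent Haar elements of $G$ acting on the channels. Call the result $\bar\Psi$. Its risk is still at most $1-a$.

Write $Q_j=P^{2\varepsilon}_{f^{(j)}}$ for $j=0,1$, and $Q_t=(1-t)Q_0+tQ_1$. Define
$$v_t(x)=\int\bar\Psi(x,\cdot)\,dQ_t^{\otimes(n-1)},\qquad m_t=\int v_t\,dQ_t,\qquad v=\int_0^1v_t\,dt.$$
By symmetry, $m_t'=n\int v_t\,d(Q_1-Q_0)$. Hence
$$\int v\,d(Q_1-Q_0)=\frac{a'}n,\qquad a'=m_1-m_0\in[a,1].$$

Under $Q_t^{\otimes n}$, the variables $v_t(X_i)-m_t$ are the projections of $\bar\Psi-m_t$ onto $n$ mutually orthogonal subspaces. Therefore
$$n\int(v_t-m_t)^2\,dQ_t\le1/4.$$
Since $tQ_1\le Q_t$, the standard deviation of $v_t$ under $Q_1$ is at most $(4nt)^{-1/2}$. By Minkowski's inequality, that of $v$ is at most $n^{-1/2}$. The same bound holds under $Q_0$.

Set $w=v-\frac12\int v\,d(Q_0+Q_1)$. This function is $G$-invariant. So at level $2\varepsilon$ its mean is $a'/(2n)$ on $F_1$ and $-a'/(2n)$ on $F_0$, and its second moment is at most $5/(4n)$ on both sets. Lemma 4.1 with $\eta=1/n$ gives $|\varphi|\le1$ with
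$$E\varphi(f+\varepsilon Z)\ge\frac a{3\sqrt n}\ \text{ on }F_1,\qquad E\varphi(f+\varepsilon Z)\le-\frac a{3\sqrt n}\ \text{ on }F_0.$$

It remains to compute $\varphi$ by simulation. One randomized evaluation of $\Psi$, with $t$ uniform on $[0,1]$, is unbiased for $v(x)$. Three evaluations give an unbiased estimate $\hat w(x)\in[-1,1]$ of $w(x)$. A product of two independent such estimates is unbiased for $w^2(x)$.

Estimate the expectation inside $\kappa(y)$ by the positive part of an average of $m$ independent such products, each taken at a fresh point $y+\sqrt{8/3}\,\varepsilon U$. The resulting $\hat\kappa$ satisfies
$$0\le\hat\kappa\le\sqrt n,\qquad E|\hat\kappa(y)-\kappa(y)|\le\tfrac12n^{3/2}m^{-1/2}.$$
Let $\hat\varphi(x)$ be the average of $m$ independent copies of $\hat w(x+\sqrt3\,\varepsilon U)\,\hat\kappa(x-\varepsilon U/\sqrt3)$, truncated to $[-1,1]$. Since $|\varphi|\le1$, truncation does not increase the error. Thus, for every $x$,
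$$E|\hat\varphi(x)-\varphi(x)|\le\tfrac12n^{3/2}m^{-1/2}+n^{1/2}m^{-1/2}\le2n^{3/2}m^{-1/2}.$$
For $m=\lceil576\,n^4/a^2\rceil$ this is at most $a/(12\sqrt n)$. The test $(1+\hat\varphi)/2$ has the stated errors and uses $O(m^2)$ evaluations of $\Psi$. $\square$

### 4.4 Proof of Proposition 1

By sufficiency, a channel may be taken to observe a real variable $\theta+\varepsilon\zeta$, with $\zeta\sim N(0,1)$. Choose $\omega$ with $1/4<\omega<1/(2A^2)$, and set
$$c=\frac{i\omega}{1+2i\omega A^2},\qquad w(x)=\operatorname{Im}\frac{\exp(cx^2)}{\sqrt{1+2i\omega A^2}}.$$
The Gaussian integral
$$E\exp\big(c(\theta+A\zeta)^2\big)=(1-2cA^2)^{-1/2}\exp\frac{c\theta^2}{1-2cA^2}$$
gives $Ew(\theta+A\zeta)=\sin\omega\theta^2$. The condition $2\omega A^2<1$ is equivalent to $2\operatorname{Re}c<1/(2A^2)$. So $S(\theta)=Ew^2(\theta+A\zeta)$ is finite and continuous.

For small $\eta>0$ define
$$F_1^\eta=\{\theta:\sin\omega\theta^2\ge\eta(1+S(\theta))\},\qquad F_0^\eta=\{\theta:\sin\omega\theta^2\le-\eta(1+S(\theta))\}.$$
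At level $A$ under $H_1$, the sum $\sum_i w(X_i)$ has mean $M\ge n\eta$ and variance at most $M/\eta$. The symmetric statement holds under $H_0$. Testing the sign of the sum and applying Chebyshev's inequality gives
$$\gamma_n(A)\le2/(n\eta^2).\tag{11}$$

We claim that the advantage at level $1$ is $o(\eta)$. Suppose not. Then there are $c_0>0$ and, along a sequence $\eta\to0$, statistics $|\varphi_\eta|\le1$ such that $R_\eta(\theta)=E\varphi_\eta(\theta+\zeta)$ is at least $c_0\eta$ on $F_1^\eta$ and at most $-c_0\eta$ on $F_0^\eta$. The functions $R_\eta$ are entire, and
$$|R_\eta(z)|\le\exp\big((\operatorname{Im}z)^2/2\big).$$
By Montel's theorem, a subsequence converges locally uniformly to an entire function $R$ with the same bound.

The points $\theta_j=\sqrt{\pi j/\omega}$, $j\ge1$, are simple zeros of $\sin\omega\theta^2$. So there are constants $C_j$ such that, for small $\eta$, one of the points $\theta_j\pm C_j\eta$ lies in $F_0^\eta$ and the other in $F_1^\eta$. It follows that $R(\theta_j)=0$ for every $j$. By the mean value theorem, also $|R'(\theta_1)|\ge c_0/C_1$.

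The function $z\mapsto R\big(\sqrt{\pi(z+1)/\omega}\big)$ is holomorphic for $\operatorname{Re}z\ge0$ and vanishes at $0,1,2,\dots$. The square root has argument at most $\pi/4$ in absolute value, so the function is bounded by $\exp(\pi|z+1|/(4\omega))$. Carlson's theorem [20, §5.81] says that a function with these zeros and of exponential type less than $\pi$ in this half-plane is zero. Since $4\omega>1$, we get $R\equiv0$, a contradiction.

Now take $\eta=\eta_n$ with $\sqrt n\,\eta_n\to\infty$ slowly enough. Then $\sqrt n\,\tau(1)\to0$, while $\gamma_n(A)\to0$ by (11). Product priors give $\gamma_n(A)\ge\frac12(1-h^2(A))^{2n}$, so $\sqrt n\,h(A)\to\infty$. Hence $h(A)/\tau(1)\to\infty$. $\square$

## 5 Proofs of Theorems 4, 5

### 5.1 Lower bounds

Choose a uniformly distributed $k$-subset $S$ of the channels, and put into these channels independent signals from a prior $\pi$ on $F$. With $L=dP_\pi/dP_0$, the likelihood ratio is
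$$\Lambda=\binom nk^{-1}\sum_{|S|=k}\ \prod_{i\in S}L(X_i),\qquad\text{and}\qquad\gamma_{k,n}\ge E_0\min(1,\Lambda).\tag{12}$$
Let $J$ be the size of the intersection of two independent such subsets. For $x\ge0$,
$$E(1+x)^J=\sum_jx^jE\binom Jj\le\sum_j\binom kj\Big(\frac{kx}n\Big)^j\le\exp(k^2x/n).\tag{13}$$

#### 5.1.1 Lower bound for Theorem 4

Put $\sigma=\sqrt8\,\varepsilon$ and $\chi^2=\inf_\pi E_0(dP^\sigma_\pi/dP^\sigma_0-1)^2$.

**Lemma 5.1.** $\ \chi^2\le400\,\tau^2(\varepsilon)/(1-\tau^2(\varepsilon))$.

**Proof.** Assume $\chi>0$. In $L_2(P_0^\sigma)$, take the element of least norm in the closed convex hull of $\{dP_f^\sigma/dP_0^\sigma-1:f\in F\}$, and divide it by $\chi$. This gives a function $w$ such that, at level $\sigma$,
$$E_0w=0,\qquad E_0w^2=1,\qquad E_fw\ge\chi\quad(f\in F).$$
From an observation $X$ at level $\varepsilon$, form $Y=X+\varepsilon U$ and $Y'=X-\varepsilon U$. These are independent observations at level $\sigma/2$. Adding further independent noise gives independent observations $V,V'$ at level $\sigma/\sqrt3$.

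*Step 1: a lower bound for $\tau$.* Apply Lemma 4.1 with $\sigma/2$ in place of $\varepsilon$ and with $\eta=1$. Then $0\le\kappa\le1$ and $D(0)\ge2^{-1/2}$. The statistic
$$T=\tfrac12\Big[\varphi(Y)+\big(\kappa(V)-D(0)\big)\big(\kappa(V')-D(0)\big)\Big]$$
satisfies $|T|\le1$ and $E_0T=0$. Put $m=\min(\chi,1)$. For $f\in F$,
$$E_fT\ge\tfrac12\big[mD(f)+(D(f)-D(0))^2\big]\ge\tfrac12\big[mD(0)-m^2/4\big]\ge2m/9.$$
The statistic $(T-m/9)/(1+m/9)$ takes values in $[-1,1]$. Its mean is at most $-m/10$ under the null and at least $m/10$ on $F$. Therefore
$$\tau(\varepsilon)\ge\min(\chi,1)/10.\tag{14}$$

*Step 2: an upper bound for $e$.* This step is a dual form of the comparison of Zheng and Wang [22, Theorem 2]; we include its proof. Let $M(y)=Ew^2(y+\frac{\sqrt3}2\sigma U)$, so that $E_0M(Y)=1$.

For $f\in F$ we have $M(f+\sigma z/2)=T_{1/2}g(z)$, where $g(z)=w^2(f+\sigma z)$. Inequality (8) with $r=p=1/2$ and $q=1$ gives
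$$E_fM^{-1}(Y)\le\big(E|w(f+\sigma Z)|\big)^{-2}\le\chi^{-2}.$$
By Markov's inequality, the test that rejects when $M(Y)M(Y')>\chi^2$ has both errors at most $\chi^{-2}$. Hence
$$1-\tau^2(\varepsilon)\le4e(\varepsilon)\le4/\chi^2.\tag{15}$$

For $\chi\le1$ the lemma follows from (14). For $\chi>1$ it follows from (14) and (15) together. $\square$

At level $\sigma$ we have $E_0\Lambda^2=E(E_0L^2)^J$. By (13) and Lemma 5.1, $\inf_\pi E_0\Lambda^2\le K$. Now
$$E_0\min(1,\Lambda)=1-\tfrac12E_0|\Lambda-1|\ge1-\tfrac12\sqrt{E_0\Lambda^2-1}.$$
The Cauchy–Schwarz inequality also gives
$$1=(E_0\Lambda)^2\le E_0\min(1,\Lambda)\cdot E_0\big[\Lambda\max(1,\Lambda)\big]\le(1+E_0\Lambda^2)\,E_0\min(1,\Lambda).$$
Together with (12), these prove Theorem 4 (1). $\square$

#### 5.1.2 Lower bound for Theorem 5

We use Ehrhard's inequality [5]. For a standard Gaussian measure $P$ on $\mathbb R^N$, convex sets $C,C'$ and $0<\lambda<1$,
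$$\Phi^{-1}P\big(\lambda C+(1-\lambda)C'\big)\ge\lambda\Phi^{-1}P(C)+(1-\lambda)\Phi^{-1}P(C').\tag{16}$$

Choose $0<c<c(\delta)$ such that $b_n(\varepsilon)<b:=c\sqrt{2\log n}$ for large $n$. Write $t=t_n\sim\sqrt{2\log n}$. Since $c(\delta)\le1-\sqrt\delta$, we have $b<t$ for large $n$. By (6) and (7), there is a prior $\pi$ against which the most powerful test of level $\alpha_n$ has power $\beta\le\Phi(b-t)$.

The function $\log L$ is a convex function of a finite-dimensional standard Gaussian vector. Let $g(z)$ be its quantile of order $\Phi(z)$ under the null. Applying (16) to sublevel sets shows that the nondecreasing function $g$ is convex.

Put $\ell=\exp g$. For $\zeta\sim N(0,1)$, the variable $\ell(\zeta)$ has the null law of $L$. Thus $\int\ell\,d\Phi=1$, and by the Neyman–Pearson lemma
$$\beta=\int_t^\infty\ell\,d\Phi\le n^{-(1-c)^2+o(1)}.$$
In particular $k\beta\to0$. Monotonicity of $\ell$ gives
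$$\ell(b)\le1/\Phi(-b)=n^{c^2+o(1)},\qquad \ell(t)\le\beta/\alpha_n\le n^{2c-c^2+o(1)}.$$
So $g(z)\le bz-b^2/2+o(\log n)$ at both ends of $[b,t]$. By convexity, this holds uniformly on the interval. Consequently
$$I:=\int_{-\infty}^t\ell^2\,d\Phi\le\ell(b)+n^{o(1)}\exp(b^2)\,\Phi(t-2b)\le
\begin{cases}n^{2c^2+o(1)},&c\le1/2,\\ n^{1-2(1-c)^2+o(1)},&1/2<c<1.\end{cases}$$
The condition $c<c(\delta)$ gives $2c^2<1-2\delta$ in the first case and $(1-c)^2>\delta$ in the second. In both cases $k^2I/n\to0$.

The bound (12) depends only on the null law of $L$. We may therefore replace $L(X_i)$ by $\ell(\zeta_i)$, with independent standard Gaussian $\zeta_i$. Let $\tilde\Lambda\le\Lambda$ be obtained by using the factors $\ell(\zeta_i)\mathbf 1\{\zeta_i\le t\}$ instead. By (13),
$$E\tilde\Lambda=(1-\beta)^k\to1,\qquad E\tilde\Lambda^2\le E(1+I)^J\le\exp(k^2I/n)\to1.$$
Hence $\tilde\Lambda\to1$ in $L_2$, and $\gamma_{k,n}(\varepsilon)\ge E\min(1,\tilde\Lambda)\to1$. $\square$

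### 5.2 Upper bounds

#### 5.2.1 Upper bound for Theorem 4

The rule is nondecreasing in the votes, so we may assume that each vote is wrong with probability exactly $e$. The count then has mean $ne$ under $H_0$ and mean $ne+k\tau$ under $H_1$. Under both hypotheses its variance is $ne(1-e)=n(1-\tau^2)/4$. By Chebyshev's inequality each error is at most $u^{-2}$. $\square$

#### 5.2.2 Upper bounds for Theorem 5

For part (2), the type I error is at most $n\alpha_n\to0$. The type II error is at most $(1-\beta_n)^k$, where $\beta_n=\Phi(b_n-t_n)$. If $\delta=0$, the assumption gives $\beta_n\to1$. If $\delta>0$, it gives $\beta_n\ge n^{-\delta+\eta}$ for some $\eta>0$ and all large $n$, so $k\beta_n\to\infty$. In both cases the type II error tends to zero.

Part (3) needs one more lemma.

**Lemma 5.2.** *If $A\ge1$, then $b_n(\varepsilon/A)\ge A\,b_n(\varepsilon)$.*

**Proof.** By (7), the value of (6) for $F$ is the infimum of its values for finite subsets of $F$. So we may assume that $F$ is finite and that $b=b_n(\varepsilon)>0$.

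A least favourable prior $\pi$ then exists, and a test attaining (6) is most powerful against $P_\pi$. The likelihood ratio is a convex real analytic function of the projection of $X/\varepsilon$ onto the span of $F$. It is nonconstant because $b>0$, so its law has no atoms. By the Neyman–Pearson lemma, the test accepts on a convex set $C$ of standard Gaussian measure $1-\alpha_n$.

Let $Z$ be standard Gaussian in this span, and let $f\in F$. By (16), the function
$$H(s)=\Phi^{-1}P(Z+sf/\varepsilon\in C)$$
is concave. Since $H(0)=t_n$ and $H(1)\le t_n-b$, we get $H(A)\le t_n-Ab$. At noise level $\varepsilon/A$, the same set $C$, applied to the standardized observation, therefore gives a test of level $\alpha_n$ with power at least $\Phi(Ab-t_n)$ on $F$. $\square$

If $\gamma_{k,n}(\varepsilon)\to0$, then part (1), applied along subsequences, gives $\liminf b_n(\varepsilon)/\sqrt{2\log n}\ge c(\delta)$. By Lemma 5.2,
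$$\liminf\frac{b_n(\varepsilon/A)}{\sqrt{2\log n}}\ge A\,c(\delta)>1-\sqrt\delta.$$
Part (2) at level $\varepsilon/A$ completes the proof. $\square$
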